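# Setwise Gauss-Southwell Descent under Adversarial Activations: Tight Rates for Dual Asynchronous Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In setwise coordinate descent (CD), a node that wakes up picks one neighbor, and the pair updates the dual variable of their edge. The known rates for the greedy, or Gauss-Southwell (GS), choice of neighbor assume that nodes wake up independently at random. Here an adversary chooses the activations, subject only to every node waking between $1$ and $B$ times per round. For $\mu$-strongly convex and smooth local functions with condition number $\kappa$, and a constant stepsize $\rho\mu$ with $\rho\le 1/2$, we prove that the GS rule halves the dual error within $O\big((\kappa/\gamma^*)(\rho^{-1}+\rho B)\big)$ rounds. Here $\gamma^*$ is the spectral gap of the fastest mixing Markov chain on the network, and the bound has no additional degree factor. We construct instances on which it is tight in $\kappa$, $\gamma^*$, $\rho$ and $B$ simultaneously, and on which uniform neighbor choice obeys the same lower bound. Thus extra activations of fast nodes can slow the undamped method by a factor of order $B$, and the best constant stepsize loses a factor of order $\sqrt B$ in the worst case. For scalar averaging with $B=1$ and $\rho=1/2$, we determine the worst-case halving time of every graph up to a constant. For averaging we also prove a bound that holds for unbounded $B$. It refines the classical $O(n^2)$ windows for pairwise gossip on time-varying graphs to $O(n/\Phi)$, where $\Phi$ is the conductance of a symmetric chain on the edges used in a window.

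## 1 Introduction

Consider $n\ge2$ agents, linked by a connected graph $\mathcal G=(\mathcal V,\mathcal E)$, that want to solve

$$
\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n f_i(\theta), \tag{1}
$$

where only node $i$ has access to $f_i$. Dualizing the constraints $\theta_i=\theta_j$ gives one variable per edge. Costantini, Liakopoulos, Mertikopoulos and Spyropoulos [1] introduced *setwise CD* for this dual: an activated node updates one of the variables on its own edges. They analyze a uniform choice of edge (SU-CD), the choice of the edge with the largest gradient (SGS-CD), and Lipschitz-weighted versions of both.

The attraction of these methods is that nodes need not coordinate their activations. Their analysis, however, draws each activated node independently and uniformly. Timers and schedulers need not behave this way. It is also commonly expected that an asynchronous method is at least as fast as a synchronous one paced by the slowest node; this expectation appears in the discussion of the simulations in [1]. We therefore ask: *how fast is the greedy rule when the order and frequency of the activations are arbitrary?*

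The difficulty is that the gradients change during a round. A node of high degree can be contacted many times, and many tiny updates can carry its value a long way while barely lowering the objective. An adversary might use this motion to make each node agree with its neighbors at the moment it wakes up.

We show that the overlap of the coordinate sets limits this effect. A neighbor that helped to move a node is left with nearly the value the node had at that time. When the node wakes up, the GS rule sees that neighbor and takes a large step, unless the neighbor has been moved too. Counting these events gives our upper bound. When some nodes are much faster than others, the adversary can keep enough of them in motion, and this gives a matching lower bound.

A *round* is a stretch in which every node is activated at least once and at most $B$ times. For smooth and strongly convex $f_i$, with updates that are atomic on the chosen edge, our contributions are the following.

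- **Rate under any schedule.** With stepsize $\rho\mu\le\mu/2$, SGS-CD reduces the dual error by a factor $\epsilon$ in $O\big((\kappa/\gamma^*)(\rho^{-1}+\rho B)\log(1/\epsilon)\big)$ rounds (Theorem 1). For $B=1$ and $\rho=1/2$, it has the rate of the fastest mixing chain in every order, without knowing that chain. The values of the neighbors that are not chosen may be stale.
- **Tightness on every graph.** For scalar averaging with $B=1$ and $\rho=1/2$, the worst-case halving time of SGS-CD on each graph is the inverse of an explicit Poincaré constant, up to a constant factor. No synchronous scheme that averages along matchings has a better worst case (Theorem 2).
- **The cost of unequal speeds.** The halving time in Theorem 1 is worst-case optimal in all four parameters, over a class of rules that contains SU-CD and SGS-CD (Theorem 3). In particular, *deleting* activations from a schedule can make SGS-CD faster by a factor of order $B$.
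- **Unbounded speed ratios.** For averaging, the slowdown saturates (Theorem 4). On graphs with at most $n$ nodes and constant $\gamma^*$, the worst-case halving time is $\Theta(\rho^{-1}+\min\{\rho B,n\})$.

## 2 Related work

For averaging, the setwise GS rule is the greedy gossip of Üstebay et al. [2]. Verma et al. [3] use it in a primal method, and [1] obtains linear rates in the dual by extending the analysis of Nutini et al. [4]. The analyses of this local rule in [1–3] assume independent random activations, as in randomized gossip [5]. Even, Hendrikx and Massoulié [6] study the same dual update with Poisson clocks and with nodes that can be busy, for edge choices that do not depend on the iterates.

Deterministic asynchrony goes back to the work collected in [7]; see [8] for deterministic gossip and [9] for dual methods on time-varying graphs. The closest result to ours is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [10]. They prove that doubly stochastic averaging, with nonzero weights bounded below, halves the variance in $O(n^2)$ windows if the edges of each window connect the network. They also apply this to a greedy balancing rule. Their bound does not improve when these edges form a well-connected graph, and Theorem 4 supplies that improvement for pairwise updates. Charron-Bost [11] gives bounds in terms of the geometry of the individual graphs in the sequence.

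Standard analyses of cyclic CD [12] control the drift of the gradient through the global smoothness constant, which for the dual of (1) grows with the maximum degree. Sun and Ye [13] show that cyclic order can be quadratically slower than random order in general. Section 7.1 exhibits such a loss for cyclic neighbor choice, and Theorem 1 shows that the greedy choice avoids it.

The fastest mixing chain was introduced in [14]. The constant $\gamma_1$ below is its one-dimensional relaxation, studied by Olesker-Taylor and Zanetti [15] and in [16, 17]. Our proofs borrow three further ideas:

- Many nearly aligned projections can move a vector with little loss of norm, as exploited in [18].
- Projection errors can be added in squares, as in the union bound of [19].
- Section 6 combines the monotonicity of sorted partial sums [20] with the usual level-set proof of Cheeger's inequality [21].

## 3 Dual formulation and asynchronous model

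**Assumption 1.** Each $f_i$ is $M$-smooth and $\mu$-strongly convex. We set $\kappa=M/\mu$ and let $\theta^\star$ solve (1).

Let $A$ be the incidence matrix of $\mathcal G$, let $\Lambda=A\otimes I_d$, and let $y=\Lambda\lambda$, so that $\sum_i y_i=0$. The dual objective is $F(\lambda)=\sum_i f_i^*(y_i)$, and we write $H=F-\min F$ for the dual error. The *value* of node $i$ is $\theta_i=\nabla f_i^*(y_i)$. The gradient of $F$ on edge $(i,j)$ is $\pm(\theta_i-\theta_j)$. When $i$ *initiates* an update with neighbor $j$, the CD step is

$$
y_i\leftarrow y_i-\rho\mu(\theta_i-\theta_j),\qquad y_j\leftarrow y_j+\rho\mu(\theta_i-\theta_j),\qquad 0<\rho\le\tfrac12 . \tag{2}
$$

This range includes the stepsize $1/L$ used in [1], because $L=\|\Lambda\|_2^2/\mu\ge2/\mu$. We call $\delta=\|\theta_i-\theta_j\|$, measured before the step, the *gap* of the update. SGS-CD picks the neighbor with the largest gap.

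Write $V(\theta)=\sum_i\|\theta_i-\bar\theta\|^2$, where $\bar\theta$ is the mean. The *averaging problem* is the case $f_i(\theta)=\frac12\|\theta-x_i^0\|^2$, started at $\lambda=0$. There $H=V/2$, and an update lowers $V$ by $2\rho(1-\rho)\delta^2\ge\rho\delta^2$. The following facts are standard.

**Lemma 1.** An update with gap $\delta$ moves each of its two values by at most $\rho\delta$ and lowers $H$ by at least $\rho\mu\delta^2/2$. Moreover,

$$
\frac\mu2\sum_i\|\theta_i-\theta^\star\|^2\le H\le\frac M2V(\theta).
$$

*Proof.* Each $f_i^*$ is $(1/\mu)$-smooth. This gives the bound on the motion, and a decrease of at least $\rho\mu(1-\rho)\delta^2$.

Let $y_i^\star=\nabla f_i(\theta^\star)$. Since $\sum_i(y_i-y_i^\star)=0$, the error $H$ is the sum of the Bregman divergences of the $f_i^*$ between $y_i$ and $y_i^\star$. Smoothness then gives the left inequality. Each $f_i^*$ is also $(1/M)$-strongly convex, so

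$$
H\le\sum_i\Big(\langle\theta_i-\bar\theta,\,y_i-y_i^\star\rangle-\frac{\|y_i-y_i^\star\|^2}{2M}\Big)\le\frac M2V(\theta).\qquad\square
$$

**Definition 1 (Fair schedule).** A *schedule* is the sequence of activated nodes. It is *$B$-fair* if it splits into consecutive *rounds*, in each of which every node is activated at least once and at most $B$ times.

Our upper bounds need less than the exact GS rule.

**Definition 2 (Greedy update).** An update initiated by $i$ with gap $\delta$ is *greedy* if, for every neighbor $k$ of $i$, some value $\hat\theta_{ik}$ held by $k$ during the current round satisfies $\|\theta_i-\hat\theta_{ik}\|\le2\delta$. Here $\theta_i$ is taken just before the update.

**Remark 1.** Every update of SGS-CD is greedy. So is the outcome of the following protocol, provided its reads fall within the round. Node $i$ reads its neighbors one at a time and then locks only itself and the neighbor whose copy is farthest. It performs (2) if the true gap is at least half the distance to that copy. Otherwise it refreshes the copy and tries again. We do not bound the number of retries.

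**Definition 3 (Graph constants).** Let $\mathcal P$ be the set of symmetric nonnegative matrices supported on $\mathcal E$ with row sums at most 1. Each becomes a Markov chain once its diagonal is filled in. Put

$$
Q_P(\theta)=\sum_{\{i,j\}\in\mathcal E}P_{ij}\|\theta_i-\theta_j\|^2,\qquad
\Phi(P)=\min_{0<|S|\le n/2}\frac1{|S|}\sum_{i\in S,\,j\notin S}P_{ij},
$$

and, with minima over nonconstant vectors,

$$
\gamma^*=\max_{P\in\mathcal P}\ \min_{x\in\mathbb R^n}\frac{Q_P(x)}{V(x)},\qquad
\gamma_d=\min_{\theta\in\mathbb R^{nd}}\ \max_{P\in\mathcal P}\frac{Q_P(\theta)}{V(\theta)} .
$$

Directly from the definitions, $\gamma^*\le\gamma_d\le\gamma_1\le2$ and $\Phi(P)\le1$. Testing with indicator vectors shows that the chain attaining $\gamma^*$ has $\Phi\ge\gamma^*/2$. It is known that $\gamma_1=O(\gamma^*\log(1+N_{\max}))$, where $N_{\max}$ is the maximum degree [16, 17]; our proofs do not use this.

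## 4 Setwise Gauss-Southwell CD under arbitrary schedules

### 4.1 Convergence rate

Fix a round in which every node initiates at most $B$ updates, at least one of them greedy. Number its updates by $t$, let $\delta_t$ be their gaps, and set $\Sigma=\sum_t\delta_t^2$. Write $\theta_j^t$ for the value of $j$ just before update $t$, with one more index for the end of the round.

For each node $j$, choose a greedy update $t_j$ initiated by $j$, and define

$$
r_j=\delta_{t_j},\qquad R_j=\max_t\|\theta_j^t-\theta_j^{t_j}\| .
$$

A node may take part in as many as $B(N_{\max}+1)$ updates. The key lemma shows that the total displacement nevertheless behaves as if each node took part in only $O(B)$.

**Lemma 2 (Displacement).** It holds that $\|R\|^2=\sum_jR_j^2\le272\,(1+\rho^2B)\,\Sigma$.

*Proof.* Let $\Sigma_j$ be the sum of $\delta_t^2$ over the updates that involve $j$. Let $W_j$ be the sum of $R_k^2$ over the updates in which some node $k$ contacts $j$, counted with multiplicity. Then

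$$
\sum_j\Sigma_j=2\Sigma,\qquad\sum_jW_j\le B\|R\|^2 .
$$

Fix $j$ and an index $t$ attaining $R_j$. List the updates that involve $j$ between the states $t$ and $t_j$, starting from the end nearest to $t$. If there are at most $17B$ of them, Lemma 1 and Cauchy–Schwarz give $R_j\le\rho\sqrt{17B\Sigma_j}$.

Otherwise, at least $16B$ of the first $17B$ are initiated by neighbors of $j$. Among these choose an update $u$ whose initiator $k$ has the smallest $R_k$, so that $R_k^2\le W_j/(16B)$. The triangle inequality gives

$$
\begin{aligned}
R_j&\le\|\theta_j^t-\theta_j^u\|+\|\theta_j^u-\theta_k^u\|+\|\theta_k^u-\hat\theta_{jk}\|+\|\hat\theta_{jk}-\theta_j^{t_j}\|\\
&\le\rho\sqrt{17B\Sigma_j}+\delta_u+2R_k+2r_j .
\end{aligned}
$$

Both $\delta_u$ and $r_j$ are at most $\sqrt{\Sigma_j}$. So in either case

$$
R_j\le\big(3+\rho\sqrt{17B}\big)\sqrt{\Sigma_j}+\tfrac12\sqrt{W_j/B}.
$$

Taking Euclidean norms over $j$ yields $\|R\|\le(3+\rho\sqrt{17B})\sqrt{2\Sigma}+\frac12\|R\|$. Hence $\|R\|^2\le16(9+17\rho^2B)\Sigma$. $\square$

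**Theorem 1 (Rate under arbitrary schedules).** Under Assumption 1, consider a round in which every node initiates at most $B$ updates (2), at least one of them greedy. Then

$$
H_{\rm end}\le\Big(1-\frac{\gamma_d}{1400\,\kappa\,(\rho^{-1}+\rho B)}\Big)H_{\rm start}.
$$

In particular, this holds in every round of SGS-CD under a $B$-fair schedule.

*Proof.* For adjacent $i$ and $j$, passing through $\theta_i^{t_i}$ and $\hat\theta_{ij}$ gives

$$
\|\theta_i^1-\theta_j^1\|\le R_i+2r_i+2R_j .
$$

Take any $P\in\mathcal P$ and apply Minkowski's inequality over ordered pairs $(i,j)$ with weights $P_{ij}$. The rows and columns of $P$ sum to at most 1, and $\sum_ir_i^2\le\Sigma$. Therefore

$$
\sqrt{2Q_P(\theta^1)}\le3\|R\|+2\sqrt\Sigma .
$$

By Lemma 2, $Q_P(\theta^1)\le1400(1+\rho^2B)\Sigma$. Maximizing over $P$ and using Lemma 1,

$$
\frac{2\gamma_d}{M}H_{\rm start}\le\gamma_dV(\theta^1)\le1400(1+\rho^2B)\Sigma .
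$$

Lemma 1 also gives $H_{\rm start}-H_{\rm end}\ge\rho\mu\Sigma/2$, and the claim follows. $\square$

By Lemma 1, the primal values converge to $\theta^\star$ at the same linear rate. The choice $\rho=1/2$ needs no knowledge of the graph or of $B$, and gives $O((\kappa B/\gamma^*)\log(1/\epsilon))$ rounds. If $B$ is known, the choice $\rho=1/(2\sqrt B)$ replaces $B$ by $\sqrt B$.

### 4.2 Tightness on every graph

Below, $c>0$ denotes an absolute constant that may change between statements.

**Theorem 2 (Worst order on a given graph).** On every connected graph there is a scalar averaging problem for which, with $\rho=1/2$, halving $V$ takes at least $c/\gamma_1$ rounds in both of the following cases:

1. SGS-CD, with any fixed tie-breaking rule, under a suitable 1-fair schedule;
2. any scheme that in each round averages along the edges of a matching, however the matchings are chosen.

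With Theorem 1, the worst-case halving time of SGS-CD for scalar averaging with $B=1$ and $\rho=1/2$ is therefore $\Theta(1/\gamma_1)$.

*Proof.* Let $x^0$ attain $\gamma_1$, with mean zero and norm 1. By linear programming duality for fractional matchings, there are $z_i\ge0$ with

$$
\sum_iz_i=\gamma_1,\qquad (x_i^0-x_j^0)^2\le z_i+z_j\quad\text{on every edge.}
$$

Let $\ell_j$ be the total distance traveled by the value of $j$ in a round. An update on $(i,j)$ moves each endpoint by $\delta/2$, and changes $\langle x^0,\theta\rangle$ by at most $\frac\delta2(\sqrt{z_i}+\sqrt{z_j})$. So a round changes $\langle x^0,\theta\rangle$ by at most $\sqrt{\gamma_1}\,\|\ell\|$.

We claim that $\|\ell\|^2\le C\Sigma$ for an absolute constant $C$. In case 2 each node moves at most once, so $\|\ell\|^2=\Sigma/2$.

In case 1, always activate the node with the smallest current value among those not yet activated in the round. Let $\alpha_t$ be its value. A node that is still waiting has value at least $\alpha_t$, and this remains true after it averages with the initiator. Thus $\alpha_t$ is nondecreasing within the round.

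Before its own activation, the value of $j$ can only decrease. It then makes one jump. Afterwards it moves toward $\alpha_t$ whenever it is contacted, so it decreases until $\alpha_t$ reaches it and is nondecreasing from then on. Its path thus has at most four monotone pieces, and $\ell_j\le8R_j$. Lemma 2 proves the claim.

Each update lowers $V$ by $\delta^2/2$, so the values of $\Sigma$ over all rounds sum to at most 2. If $V\le1/2$ after $T$ rounds, then $\langle x^0,\theta\rangle$ has dropped from 1 to at most $1/\sqrt2$. Cauchy–Schwarz over the rounds gives $1-1/\sqrt2\le\sqrt{2C\gamma_1T}$. $\square$

## 5 A matching lower bound for unequal speeds

The term $\rho B$ in Theorem 1 says that additional activations may be harmful, although no update increases $H$. We now show that this term is necessary, and not only for the GS rule.

**Definition 4 (Responsive rule).** A neighbor selection rule is *responsive* if, whenever a node $i$ with exactly three neighbors is activated,

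$$
\mathbb E[\delta^2\mid\text{past}]\ge\tfrac13\max_{j\sim i}\|\theta_i-\theta_j\|^2 .
$$

The rule is unrestricted at other nodes, and may use memory, randomness and knowledge of the instance. Both SU-CD and SGS-CD are responsive.

### 5.1 The instance

Fix an odd integer $b\ge1$ and an integer $K\ge4b$. The graph has two cliques $C^+$ and $C^-$ of size $K$, each with $b$ distinguished *anchors* $a_k^\pm$. For each $k=1,\dots,b$, the cliques are joined by the path

$$
a_k^+\ -\ p_k^+\ -\ u_k\ -\ p_k^-\ -\ a_k^- .
$$

We call $u_k$ a *driver*, the $p_k^\pm$ *ports*, and these three nodes together *spoke $k$*. One more node, the *hub* $h$, is adjacent to every driver.

Set $f_i(\theta)=\frac{m_i}2(\theta-x_i^0)^2$, with $m_i=\kappa$ on the cliques and $m_i=1$ elsewhere, so that $\mu=1$ and $M=\kappa$. Define

$$
\omega=\frac{6\pi}{3b+1},\qquad w_t=\cos(\omega t).
$$

The initial value $x_i^0$ is $\pm1$ on $C^\pm$, is $w_0$ at the hub, and is $w_{k-b}$ on spoke $k$.

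**Lemma 3.** This graph satisfies $c\,b/K\le\gamma^*\le\gamma_1\le b/K$.

*Proof.* The vector equal to $\pm1$ on $C^\pm$ and $0$ elsewhere has $V=2K$, and $Q_P\le2b$ for all $P$. This gives the upper bound.

For the lower bound, let $P$ equal $1/(2K)$ on clique edges, $1/4$ on the edges of the $b$ paths, and $1/(4b)$ on hub edges. Given $x$, let $\nu^\pm$ be its means on the cliques and put $Q=Q_P(x)$. Then

$$
\sum_\pm\sum_{i\in C^\pm}(x_i-\nu^\pm)^2\le2Q .
$$

Let $s_k$ be the sum of the squares of the six increments from $\nu^+$ along path $k$ to $\nu^-$. We have $\sum_ks_k\le4Q$, and each of these points is within $\sqrt{6s_k}$ of $\nu^+$. Averaging over $k$ gives $(\nu^+-\nu^-)^2\le24Q/b$ and

$$
(x_h-\nu^+)^2\le\frac2b\sum_k\big((x_h-x_{u_k})^2+6s_k\big)=O(Q).
$$

Hence $V(x)\le\sum_i(x_i-\nu^+)^2=O(QK/b)$. $\square$

### 5.2 The rotating schedule

The drivers will keep a wave circulating through the spokes. Each port will wake up only when the wave agrees with the clique next to it.

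For $t=1,2,\dots$, *visit $t$* consists of $J=\lceil9/\rho\rceil$ consecutive activations of the driver $u_k$ with $k\equiv t\pmod b$. The remaining nodes are activated as follows.

- If $w_t=1$, the visit is followed by one activation each of $p_k^+$ and $a_k^+$.
- If $w_t=-1$, it is followed by one activation each of $p_k^-$ and $a_k^-$.
- After every $b(3b+1)$ visits, the hub and all clique nodes other than anchors are activated once. This ends a round.

Since $b$ and $3b+1$ are coprime, the visits to one spoke in a round cover each residue of $t$ modulo $3b+1$ once. This modulus is even and coprime to 3, so exactly one residue has $w_t=1$ and exactly one has $w_t=-1$. Each driver is therefore activated $(3b+1)J\le40b/\rho$ times per round, and every other node once.

**Lemma 4.** On this instance, every responsive rule satisfies $\mathbb E H\ge H_0/2$ after $T$ rounds, where $H_0$ is the initial error, in each of these cases:

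1. the schedule is 1-fair and $T\le\kappa K/(720\rho b)$;
2. the schedule is the rotating one and $T\le\kappa K/18000$.

*Proof.* Write $x$ for the vector of values and $\|x\|_m^2=\sum_im_ix_i^2$. Then $H=\frac12\|x-\theta^\star\mathbf 1\|_m^2$, where $\theta^\star$ is the $m$-weighted mean of $x^0$. Updates are convex combinations, so all values stay in $[-1,1]$.

We compare $x$ with a deterministic reference vector $v\in[-1,1]^n$ that starts at $x^0$ and always equals $\pm1$ on $C^\pm$. It suffices to prove

$$
\mathbb E\|x-v\|_m^2\le\kappa K/30 . \tag{3}
$$

Indeed, the cliques alone give $\|v-\theta^\star\mathbf 1\|_m^2\ge2\kappa K$. So (3) implies $2\,\mathbb EH\ge(\sqrt2-30^{-1/2})^2\kappa K\ge\frac32\kappa K$, whereas $2H_0\le\|x^0\|_m^2\le3\kappa K$.

Consider an update on $(i,j)$ during which $v$ is unchanged. With $\Delta=x_i-x_j$, the change in $\|x-v\|_m^2$ is

$$
-2\rho\Delta\big(\Delta-(v_i-v_j)\big)+\rho^2\Delta^2\big(m_i^{-1}+m_j^{-1}\big)\le\rho(v_i-v_j)^2, \tag{4}
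$$

where we used $\rho(m_i^{-1}+m_j^{-1})\le1$.

*Case 1.* Keep $v=x^0$. The right side of (4) is at most $4\rho$, and it vanishes unless the initiator is one of the $5b+1$ nodes that are anchors or lie outside the cliques. Each round thus adds at most $24\rho b$, which gives (3).

*Case 2.* At visit $t$, set $v$ to $w_t$ on the hub and on the visited spoke. At all other times leave $v$ unchanged. Just before visit $t$, the reference is then $w_{t-1}$ at the hub and $w_{t-b}$ on that spoke.

Let $\Pi$ replace the entries of these four nodes by their mean and leave the others alone. It is an orthogonal projection for $\|\cdot\|_m$. Activations of the driver preserve $\Pi x$. The quantity $\|(I-\Pi)x\|^2$ is at most three times the largest squared gap at the driver, and an update lowers it by at least $\rho\delta^2$. By responsiveness, each activation multiplies its expectation by at most $1-\rho/9$.

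So the state $x'$ after the visit satisfies $\mathbb E\|(I-\Pi)x'\|^2\le\frac12\|(I-\Pi)x\|^2$, conditionally on the past. By orthogonality,

$$
\begin{aligned}
\mathbb E\|x'-\Pi v\|_m^2&\le\|\Pi(x-v)\|_m^2+\tfrac12\|(I-\Pi)x\|^2\\
&\le\|x-v\|_m^2+\|(I-\Pi)v\|^2 .
\end{aligned} \tag{5}
$$

Our choice of $\omega$ gives $\omega b=2\pi-\omega/3$. Hence $w_{t-1}=\cos(\omega t-\omega)$ and $w_{t-b}=\cos(\omega t+\omega/3)$. It follows that

$$
\|(I-\Pi)v\|^2\le(w_{t-1}-w_{t-b})^2\le\frac{16}9\omega^2,\qquad
\Big|w_t-\frac{w_{t-1}+3w_{t-b}}4\Big|\le\frac{\omega^2}6 .
$$

The second bound holds because the first-order Taylor terms cancel. It says that the new reference differs from $\Pi v$ by at most $\omega^2/6$ in each of four entries. All entries lie in $[-1,1]$, so replacing $\Pi v$ by the new reference in (5) adds at most $4\cdot4\cdot\omega^2/6$.

A visit therefore adds at most $5\omega^2$ to $\mathbb E\|x-v\|_m^2$, and all the visits of a round add at most $5\omega^2b(3b+1)\le60\pi^2$.

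When a port or a clique node is activated, $v$ is constant on that node and all its neighbors. By (4), these activations add nothing. The activation of the hub adds at most $4\rho\le2$. The total per round is less than 600, which gives (3). $\square$

**Theorem 3 (Lower bound).** Let $\kappa\ge1$, $0<\rho\le1/2$ and $0<g\le1$, and let $B\ge1$ be an integer. There exist a graph with $cg\le\gamma^*\le\gamma_1\le g$, scalar quadratics with $\mu=1$ and $M=\kappa$, and a $B$-fair schedule fixed in advance, such that every responsive rule using (2) has $\mathbb EH\ge H_0/2$ after any number of rounds

$$
T\le c\,\frac\kappa g\Big(\frac1\rho+\rho B\Big).
$$

*Proof.* Let $b$ be the largest odd integer not exceeding $\max\{1,\rho B/40\}$, and let $K=\lceil4b/g\rceil$. Then $g/5\le b/K\le g/4$, and Lemma 3 gives the bounds on $\gamma^*$ and $\gamma_1$.

If $\rho B\ge\max\{40,1/\rho\}$, the rotating schedule is $B$-fair and $b\ge\rho B/120$. Apply case 2 of Lemma 4, with $K\ge\rho B/(30g)$. Otherwise $\rho B\le20/\rho$, and case 1 applies with $K/b\ge4/g$. $\square$

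**Corollary 1 (Cost of unequal speeds).** Consider SGS-CD in the worst case over graphs with $\gamma^*\asymp g$, functions satisfying Assumption 1, and $B$-fair schedules. Its halving time is $\Theta(\kappa B/g)$ for $\rho=1/2$, and $\Theta(\kappa\sqrt B/g)$ for the best constant $\rho\in(0,1/2]$.

**Remark 2.** Take $\rho=1/2$ and large $B$. From the rotating schedule, delete all but one activation of each driver in each round. The result is 1-fair, so by Theorem 1 the halving time of SGS-CD falls from $\Omega(\kappa B/\gamma^*)$ to $O(\kappa/\gamma^*)$. On this instance, holding all nodes to the pace of the slowest is faster by a factor of order $B$.

## 6 Averaging with unbounded speed ratios

Theorem 1 says nothing when $B$ is unbounded. For averaging we can still limit how far the values travel, by using their order on the line.

Consider scalar averaging and any finite sequence of updates with $\rho\le1/2$, starting from $x\in\mathbb R^n$. Let $D$ be the total decrease of $V$. Let $I_i$ be the smallest interval containing all values taken by node $i$, and let $\xi_{ij}$ be the distance between $I_i$ and $I_j$.

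**Lemma 5.** For every $P\in\mathcal P$ with $\Phi=\Phi(P)>0$,

$$
V(x)\le\frac{80\,nD}{\Phi}+\frac{20\,\Xi}{\Phi^2},\qquad\text{where }\ \Xi=\sum_{i,j}P_{ij}\xi_{ij}^2 .
$$

*Proof.* Shift $x$ so that 0 is a median. Write $a_-=\max\{-a,0\}$ and $X^2=\sum_i(x_i)_-^2$. By symmetry between the two signs, it suffices to prove $X^2\le40nD/\Phi+10\,\Xi/\Phi^2$. We may assume $X>0$.

*Step 1: levels with little dissipation.* Run each update in continuous time $\tau$, with its two nodes moving toward each other at unit speed. They do not pass each other, since $\rho\le1/2$. For a level $s\in\mathbb R$, put

$$
\psi_\tau(s)=\sum_i(s-x_i(\tau))_+ .
$$

Its time derivative is $-1$ when $s$ lies between the two moving nodes and $0$ otherwise. Meanwhile $V$ decreases at twice the distance between them. Hence $\int(\psi_0-\psi_{\rm end})\,ds=D/2$.

Fix $\beta>0$ and let $Z=\{s:\psi_0(s)-\psi_{\rm end}(s)\le\beta\}$. The complement of $Z$ has length at most $D/(2\beta)$.

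*Step 2: there is little motion inside $Z$.* Let $Y_k(\tau)$ be the sum of the $k$ smallest values, which is nondecreasing in $\tau$. Let $\sigma_1\le\dots\le\sigma_n$ be the initial values in sorted order.

Except at finitely many times, each moving node has a value different from all others. Give the lower moving node an index equal to its rank, and the upper one an index equal to its rank minus one. If a moving node has index $k$ and position $s$, then

$$
\dot Y_k=1\qquad\text{and}\qquad Y_k(\tau)=ks-\psi_\tau(s).
$$

For every $s$ we also have $ks-\psi_0(s)\le Y_k(0)-(\sigma_k-s)_+$. So if this node is at a position $s\in Z$, then

$$
\big(Y_k(\tau)-Y_k(0)\big)+(\sigma_k-s)_+\le\beta. \tag{6}
$$

Both terms are nonnegative. The bound on the first shows that the times at which some node of index $k$ moves inside $Z$ have total length at most $\beta$. The distance traveled inside $Z$ with index $k$ is therefore at most $2\beta$. The bound on the second shows that $|s|\le(\sigma_k)_-+\beta$ whenever such a position is negative.

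Let $U(s)=|\{i:s\in I_i\}|$ and $Z_-=Z\cap(-\infty,0)$. Node $i$ traverses all of $I_i$, so

$$
\int_{Z_-}|s|\,U(s)\,ds\le\sum_k2\beta\big((\sigma_k)_-+\beta\big)\le2\beta\sqrt n\,X+2n\beta^2 . \tag{7}
$$

*Step 3: conductance forces motion.* For $s<0$, let $S_s=\{i:x_i<s\}$, which has at most $n/2$ elements. If $i\in S_s$ and $j\notin S_s$, then $s$ lies in $I_i$, in $I_j$, or strictly between these two intervals. Since the rows and columns of $P$ sum to at most 1,

$$
\Phi|S_s|\le U(s)+\sum_{i\in S_s}\sum_jP_{ij}\,\mathbf 1\{s\text{ is strictly between }I_i\text{ and }I_j\}.
$$

Multiply by $|s|$ and integrate over $Z_-$. On the left, use $\int_{-\infty}^0|s||S_s|\,ds=X^2/2$, the bound $|s||S_s|\le\sqrt nX$, and Step 1. On the right, use (7); the last sum contributes at most $\sum_{i,j}P_{ij}(x_i)_-\xi_{ij}\le X\sqrt\Xi$. We obtain

$$
\frac\Phi2X^2\le\frac{\Phi D\sqrt nX}{2\beta}+2\beta\sqrt nX+2n\beta^2+X\sqrt\Xi .
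$$

Take $\beta=\Phi X/(16\sqrt n)$, and use $\Phi\le1$ and $X\sqrt\Xi\le\Phi X^2/8+2\,\Xi/\Phi$. This gives $\frac{31}{128}\Phi X^2\le8nD+2\,\Xi/\Phi$, which proves the claim. $\square$

**Theorem 4 (Rate without a bound on $B$).** Consider averaging in any dimension, and let $P\in\mathcal P$ have conductance $\Phi>0$. Take any finite stretch of updates, regarded as one round, in which either

1. every node initiates at least one greedy update, or
2. every edge with $P_{ij}>0$ is updated at least once.

Then

$$
V_{\rm end}\le\Big(1-\frac1{80\,\big(n/\Phi+1/(\rho\Phi^2)\big)}\Big)V_{\rm start}.
$$

In case 2 with $\rho=1/2$, the factor improves to $1-\Phi/(80n)$.

*Proof.* Apply Lemma 5 to each of the $d$ coordinates and add the results. Let $D$ and $\Xi$ now denote these totals, so that $D\ge\rho\Sigma$.

In case 1, the sum of $\xi_{ij}^2$ over the coordinates is at most $\|\theta_i^{t_i}-\hat\theta_{ij}\|^2\le4r_i^2$, so $\Xi\le4\Sigma$. In case 2, it is at most the squared gap of an update on that edge, so $\Xi\le2\Sigma$. Either way $\Xi\le4D/\rho$, and the bound follows.

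In case 2 with $\rho=1/2$, the endpoints of an updated edge share a value, so $\Xi=0$. $\square$

**Remark 3.** Case 2 covers pairwise gossip on time-varying graphs, with windows of any length. Every connected graph supports a $P$ with $\Phi\ge1/(2n)$. To see this, root a spanning tree and give each tree edge weight equal to the number of nodes below it, divided by $2n$. The side of a cut that avoids the root is covered by the subtrees below the cut edges.

For pairwise gossip we thus recover the $O(n^2)$ halving time of [10]. The bound becomes $O(n^{3/2})$ windows when each window covers a square grid, and $O(n)$ when it covers a bounded-degree expander.

**Corollary 2.** There is an absolute constant $c_0>0$ with the following property. For $n\ge12$, the worst-case halving time of SGS-CD for averaging, over graphs with at most $n$ nodes and $\gamma^*\ge c_0$ and over $B$-fair schedules, is

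$$
\Theta\big(\rho^{-1}+\min\{\rho B,\,n\}\big).
$$

*Proof.* The upper bound follows from Theorems 1 and 4, using a chain with $\Phi\ge\gamma^*/2$.

For the lower bound, use Lemma 4 with $\kappa=1$ and $K=4b$. The graph then has $11b+1$ nodes, and $\gamma^*\ge c_0$ by Lemma 3. Case 1 with $b=1$ gives $\Omega(1/\rho)$, which suffices when $\rho B<40$. Otherwise use case 2, with the largest odd $b\le\min\{\rho B/40,(n-1)/11\}$. $\square$

## 7 Additional considerations

### 7.1 Greedy versus cyclic neighbor choice

Theorem 1 fails if nodes simply cycle through their neighbors. Take the complete bipartite graph with both sides indexed by $\mathbb Z_N$, where $N\ge3$. It has $\gamma^*\ge1$. In round $t$, let left node $a$ and right node $a+t$ each contact the other, with $\rho=1/2$.

If $q_a(t)$ is their common value after round $t$, then $q_a(t+1)=\frac12(q_a(t)+q_{a+1}(t))$. The profile $\cos(2\pi a/N)$ loses only a factor $\cos(\pi/N)$ in amplitude per round. Halving $V$ takes $\Omega(N^2)$ rounds, whereas SGS-CD takes $O(1)$ rounds in every order. This gain exceeds the factor $N$ in messages that polling costs.

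### 7.2 Lipschitz-informed rules

On the instance of Section 5, the methods SL-CD and SGSL-CD of [1] use the stepsize $(m_i^{-1}+m_j^{-1})^{-1}$ on edge $(i,j)$. Inequality (4) holds with this stepsize in place of $\rho$, and the values stay in $[-1,1]$.

Outside the cliques the stepsize is $1/2$, and at a driver the two rules reduce to the uniform and GS rules. Under the rotating schedule, every update that involves a clique node has $v_i=v_j$. Case 2 of Lemma 4 therefore holds unchanged with $\rho=1/2$. So for $B\ge80$, both methods also need $\Omega(\kappa B/\gamma^*)$ rounds in the worst case.

### 7.3 Poisson clocks

Suppose the nodes have independent Poisson clocks, with arbitrary rates that are all at least 1. By Lemma 1, SGS-CD lowers $H$ at an expected rate of at least

$$
\frac{\rho\mu}2\sum_i\max_{j\sim i}\|\theta_i-\theta_j\|^2\ \ge\ \rho\mu\max_{P\in\mathcal P}Q_P(\theta)\ \ge\ \frac{2\rho\gamma_d}\kappa H,
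$$

however unequal the clocks are. The slowdown in Theorem 3 thus comes from the timing of the activations. It cannot be detected by an analysis that assumes independent Poisson clocks.

## 8 Discussion and Conclusion

The greedy neighbor choice does not need random activations. When every node wakes once per round, it attains the rate of the fastest mixing chain in any order. When some nodes wake up to $B$ times per round, the worst-case halving time grows by a factor of order $B$ without damping, and of order $\sqrt B$ with the best constant stepsize. For averaging, the growth stops at a level set by the size and conductance of the network.

These results have limits. The update on the chosen edge is atomic, so delayed writes are not covered. The lower bounds concern the time to halve the error, and we do not prove that the factor $\log(1/\epsilon)$ is necessary. Theorem 3 does not apply to methods that skip activations or adapt their stepsizes. Lemma 2 uses the fact that each dual gradient is a difference of two node values, so it does not extend to general objectives in the parameter-server setting of [1].

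The main remaining question concerns unbounded $B$. Lemma 5 relies on sorting, which is unavailable for general vector-valued problems. We do not know whether, for all $f_i$ satisfying Assumption 1, the halving time in rounds is bounded by a polynomial in $n$, $\kappa$ and $1/\rho$ alone.
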